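# A Reflection Proof of the Conic Lower Bound for Constrained Decentralized Control Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a lower bound, due to Lin and Bitar, on the optimal cost of constrained decentralized control. The setting is a finite-horizon linear system with a convex quadratic cost, polyhedral constraints, a partially nested information graph, and an elliptically contoured disturbance supported on an ellipsoid. Inputs are required to be integrable, as they implicitly are in the original proof. Given a feasible policy, we regress its input linearly on the disturbance. A reflection shows that the regression respects the information graph. Orthogonality of the residual then shows that it is feasible for the bounding conic program and costs no more than the policy. The argument needs no Youla parameterization, Lagrangian duality, or conditional expectations. We also prove the information relaxation that extends the bound to nonclassical graphs, provided that each subsystem observes its own output and can influence it.

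## I. Introduction

Optimal decentralized controllers are hard to compute, in part because one controller can use its input to signal to another [2]. Partial nestedness of the information structure removes this incentive [3], and a nonclassical structure can be enlarged until it is partially nested [4]. Hard constraints on the state and input leave an infinite-dimensional problem even then. A computable lower bound on the optimal cost is therefore useful, since it certifies how much a given controller can be improved.

For centralized problems, such bounds were obtained by Kuhn, Wiesemann, and Georghiou [5] and by Hadjiyiannis, Goulart, and Kuhn [6], who restrict the multipliers of the constraints to be affine in the disturbance. Lin and Bitar carried this method over to decentralized control [1], [7], and applied it to distribution networks [8]. The proof of their main result [1, Thm. 2] passes through a nonlinear Youla parameterization, a min-max problem, and several moment-constrained reformulations. It imports a characterization of the convex sets of Youla parameters, an optimality lemma from [6], and the conditional expectation formula for elliptical distributions [9]. We know of no later simplification.

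The ingredients of our proof have a history of their own. Brillinger [10] and Li and Duan [11] showed that, for Gaussian and elliptical regressors respectively, least squares applied to a nonlinear function of a linear form returns a multiple of that form. Proposition 1 below is a version of this fact for several forms. The symmetry behind it is classical [9], [12], as is the fact that mean and variance determine the distribution of a linear form in an elliptical vector [13]. Lemma 1 is the induction of Ho and Chu [3]. Orthogonal projection underlies [6, Lem. 4.5], and is used for Gaussian teams in [14]. Our final averaging step is that of [5] and [1, Lem. 5]. The contribution of this note is a direct route from these elementary facts to the bound.

*Summary of Results:* We prove [1, Thm. 2], stated here as Theorem 2, for a partially nested graph, an elliptically contoured disturbance supported on an ellipsoid, and integrable inputs (see Remark 1). The idea is to map each feasible policy to a feasible point of the conic program, namely the linear regression of its input on the disturbance. The only delicate issue is whether this regression respects the information graph. If a controller cannot detect a direction of the disturbance, then reflecting that direction changes neither its input nor the distribution of the disturbance. Its regression coefficient in that direction must therefore vanish. The complete proof consists of Lemmas 1 and 2, Proposition 1, and the calculation in Appendix A, and it invokes no result from the works cited. Under the structural Assumptions 1 and 3, we also prove the information relaxation [1, Thm. 1] and the resulting bound for nonclassical graphs [1, Cor. 2].

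*Notation:* We write $e_1$ for the first standard basis vector and $[A]_{ij}$ for a block of a matrix $A$. The second-order cone is $\mathcal K_2=\{v : v_1\ge \|(v_2,\dots,v_n)\|\}$, and $A\succeq_{\mathcal K_2}0$ means that every column of $A$ lies in it. The infimum of an empty set is $+\infty$.

## II. Problem Formulation

We use the model of [1] and most of its notation.

### A. System Model

Subsystems $i\in\mathcal V=\{1,\dots,N\}$ evolve from a known initial state, over times $t=0,\dots,T-1$, according to

$$
\begin{aligned}
x_i(t+1)&=\sum_{j}\big(A_{ij}(t)x_j(t)+B_{ij}(t)u_j(t)\big)+G_i(t)\xi(t),\\
y_i(t)&=\sum_j C_{ij}(t)x_j(t)+H_i(t)\xi(t).
\end{aligned}\tag{1}
$$

Stack the states and inputs into trajectories $x$ and $u\in\mathbf R^{N_u}$. Stack the disturbances and outputs behind a leading constant:

$$
\xi=(1,\xi(0),\dots,\xi(T-1))\in\mathbf R^{N_\xi},\qquad y=(1,y(0),\dots,y(T-1))\in\mathbf R^{N_y}.
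$$

With the matrices of Appendix C, we have $x=Bu+G\xi$ and $y=Cx+H\xi$.

The *purified output* is $\eta=P\xi$, where $P=CG+H$. The first row of $P$ is $e_1^{\mathsf T}$. Solving (1) gives

$$
y_k(\tau)=\eta_k(\tau)+\sum_{\sigma<\tau}\sum_j D_{kj}(\tau,\sigma)\,u_j(\sigma),\qquad D_{kj}(\tau,\sigma):=\big[C(\tau)A_{\sigma+1}^{\tau}B(\sigma)\big]_{kj}.\tag{2}
$$

**Assumption 1.** For every $i$, some block $D_{ii}(\tau,\sigma)$ with $0\le\sigma<\tau\le T-1$ is nonzero.

### B. Disturbance Model

**Assumption 2 (Elliptical Disturbance).** The characteristic function of $\xi-\mu$ has the form $\theta\mapsto g(\theta^{\mathsf T}\Sigma\theta)$, for some vector $\mu$, positive semidefinite matrix $\Sigma$, and scalar function $g$. The support of $\xi$ is an ellipsoid

$$
\Xi=\{\xi : \xi_1=1,\ W\xi\in\mathcal K_2\}
$$

with nonempty interior relative to the hyperplane $\xi_1=1$.

In particular, $\xi$ is bounded and $M:=\mathbf E[\xi\xi^{\mathsf T}]$ is positive definite.

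### C. System Constraints

The $m$ constraints are expressed through a square-integrable slack vector $s$:

$$
s:=-(F_xx+F_uu+F_\xi\xi)\ge0\quad\text{almost surely}.\tag{3}
$$

### D. Decentralized Control Design

Communication is described by a directed *information graph* $\mathcal G_I=(\mathcal V,\mathcal E_I)$. Let $\mathcal N_i=\{k:(k,i)\in\mathcal E_I\}$. We write $\mathcal N_i(\mathcal G)$ for the same set in another graph $\mathcal G$.

**Assumption 3.** Each $i$ belongs to $\mathcal N_i$.

A policy $\gamma\in\Gamma(\mathcal G_I)$ is a family of Borel functions that set

$$
u_i(t)=\gamma_i(z_i(t),t),\qquad z_i(t):=\big(y_k(\tau):k\in\mathcal N_i,\ \tau\le t\big).
$$

Together with (2), a policy determines $u$ recursively as a Borel function of $\xi$. Given symmetric positive semidefinite matrices $R_x$ and $R_u$, the design problem is

$$
\begin{aligned}
&\text{minimize}&&J(\gamma):=\mathbf E\big[x^{\mathsf T}R_xx+u^{\mathsf T}R_uu\big]\\
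&\text{subject to}&&\gamma\in\Gamma(\mathcal G_I),\quad \mathbf E\|u\|<\infty,\quad\text{and (3)}.
\end{aligned}\tag{4}
$$

Its optimal value is denoted by $J^*(\mathcal G_I)$. We abbreviate

$$
R:=R_u+B^{\mathsf T}R_xB,\qquad F:=F_u+F_xB.
$$

**Remark 1 (Integrability).** The formulation in [1] does not state an integrability condition on $u$, but its proof uses one. Lemma 3 of [1] forms $\mathbf E[u\xi^{\mathsf T}]$ for every policy, and is proved by applying a lemma on square-integrable variables to the entries of $u$. The condition in (4) is weaker than this. It has no effect on the optimal value when $R+F^{\mathsf T}F$ is positive definite, because finite cost and a square-integrable slack then force $u$ to be square-integrable. When this matrix is singular, neither the proof in [1] nor ours addresses nonintegrable inputs.

## III. Preliminaries

We record one property of the information structure and one of the disturbance.

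### A. Purified Outputs under Partially Nested Information Structures

**Definition 1 (Precedence).** We write $j\prec i$ if $D_{kj}(\tau,\sigma)\ne0$ for some $k\in\mathcal N_i$ and some $0\le\sigma<\tau\le T-1$.

**Definition 2 (Partial Nestedness).** The graph $\mathcal G_I$ is *partially nested* if $j\prec i$ implies $\mathcal N_j\subseteq\mathcal N_i$, that is, if $z_j(t)$ is then part of $z_i(t)$ for all $t$.

Let $P_{it}$ be the submatrix of $P$ consisting of its first row and the rows that produce $\eta_k(\tau)$ for $k\in\mathcal N_i$ and $\tau\le t$.

**Lemma 1.** Let $\mathcal G_I$ be partially nested, and let $\gamma\in\Gamma(\mathcal G_I)$. If $P_{it}\xi=P_{it}\xi'$, then the disturbance trajectories $\xi$ and $\xi'$ produce the same input $u_i(t)$.

*Proof of Lemma 1:* We use induction on $t$, for all $i$ at once. Take $k\in\mathcal N_i$ and $\tau\le t$, and consider the right side of (2). The term $\eta_k(\tau)$ is the same for $\xi$ and $\xi'$ by hypothesis. For $t=0$ there are no other terms.

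If $D_{kj}(\tau,\sigma)\neq0$, then $j\prec i$, so $\mathcal N_j\subseteq\mathcal N_i$. Since $\sigma<t$, the matrix $P_{j\sigma}$ is a submatrix of $P_{it}$, and $u_j(\sigma)$ is the same for both trajectories by induction. Hence $z_i(t)$ is the same, and so is $u_i(t)$. ∎

### B. Reflection Symmetry of the Disturbance

For a vector $d$ with $d_1=0$ and $d^{\mathsf T}M^{-1}d=1$, define the linear maps

$$
\lambda(\xi):=d^{\mathsf T}M^{-1}\xi,\qquad \rho(\xi):=\xi-2\lambda(\xi)\,d.\tag{5}
$$

The map $\rho$ is a reflection along $d$. Since $\lambda(d)=1$, it satisfies $\lambda(\rho(\xi))=-\lambda(\xi)$.

**Lemma 2.** Under Assumption 2, $\rho(\xi)$ has the same distribution as $\xi$.

This is a standard symmetry of elliptical distributions. Appendix B derives it from the definition.

## IV. A Minimal Information Relaxation

This section is needed only for graphs that are not partially nested. The proof of Theorem 2 does not depend on it.

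**Definition 3 (Precedence Closure).** The graph $\overline{\mathcal G}$ has an edge $(j,i)$ whenever there is a chain $j\prec\dots\prec i$ of one or more precedences with respect to $\mathcal G_I$.

**Theorem 1 (Information Relaxation [1, Thm. 1]).** Under Assumptions 1 and 3, $\overline{\mathcal G}$ is the smallest partially nested supergraph of $\mathcal G_I$. It maximizes $J^*$ among all such supergraphs, and $J^*(\overline{\mathcal G})\le J^*(\mathcal G_I)$.

The partial nestedness of this enlargement goes back to Chu [4], and its optimality is due to [1].

*Proof of Theorem 1:* If $k\in\mathcal N_i$, then $k\prec i$ by Assumption 1. Thus $\overline{\mathcal G}\supseteq\mathcal G_I$.

Suppose that $j$ precedes $i$ with respect to $\overline{\mathcal G}$, so that $D_{kj}(\tau,\sigma)\ne0$ for some $k\in\mathcal N_i(\overline{\mathcal G})$. Since $k\in\mathcal N_k$, we have $j\prec k$ with respect to $\mathcal G_I$. Both $(j,k)$ and $(k,i)$ are then edges of the transitive graph $\overline{\mathcal G}$, which gives $\mathcal N_j(\overline{\mathcal G})\subseteq\mathcal N_i(\overline{\mathcal G})$. So $\overline{\mathcal G}$ is partially nested.

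Now let $\mathcal G\supseteq\mathcal G_I$ be partially nested. Every precedence for $\mathcal G_I$ is one for $\mathcal G$, so a chain from $j$ to $i$ gives $j\in\mathcal N_j(\mathcal G)\subseteq\dots\subseteq\mathcal N_i(\mathcal G)$. Hence $\overline{\mathcal G}\subseteq\mathcal G$. The claims about $J^*$ follow, because adding edges only enlarges the set of feasible policies. ∎

## V. A Primal Approach to Constraint Relaxation

We now construct a feasible point of the conic program from each feasible policy.

### A. Regression onto Affine Control Policies

**Definition 4.** Let $S(\mathcal G_I)$ be the space of matrices $Q\in\mathbf R^{N_u\times N_y}$ for which $y\mapsto Qy$ belongs to $\Gamma(\mathcal G_I)$.

Equivalently, the block row of $Q$ for $u_i(t)$ vanishes outside the columns of the leading constant and of $z_i(t)$. The indices of these columns are those of the rows of $P$ retained in $P_{it}$.

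The linear regression of an integrable input $u$ on $\xi$ is $U\xi$, where

$$
U:=\mathbf E[u\xi^{\mathsf T}]\,M^{-1}.
$$

The next result shows that it inherits the information structure of the policy.

**Proposition 1.** Let Assumption 2 hold, and let $\mathcal G_I$ be partially nested. If $\gamma\in\Gamma(\mathcal G_I)$ has an integrable input, then $U=QP$ for some $Q\in S(\mathcal G_I)$.

*Proof of Proposition 1:* Fix $i$ and $t$. Write $v(\xi)$ for the input $u_i(t)$, and $U_{it}$ for the corresponding block row of $U$. Take a nonzero $d\in\ker P_{it}$, scaled so that $d^{\mathsf T}M^{-1}d=1$. The first row of $P_{it}$ is $e_1^{\mathsf T}$, so $d_1=0$ and (5) applies.

Since $P_{it}\rho(\xi)=P_{it}\xi$, Lemma 1 gives $v(\rho(\xi))=v(\xi)$. By Lemma 2,

$$
U_{it}d=\mathbf E\big[v(\xi)\lambda(\xi)\big]=\mathbf E\big[v(\rho(\xi))\,\lambda(\rho(\xi))\big]=-\mathbf E\big[v(\xi)\lambda(\xi)\big]=-U_{it}d.
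$$

Thus $U_{it}$ vanishes on $\ker P_{it}$, and so $U_{it}=K_{it}P_{it}$ for some matrix $K_{it}$. Padding each $K_{it}$ with zero columns gives the block rows of the required $Q$. ∎

### B. Passage to a Finite-dimensional Conic Program

**Theorem 2 (Conic Lower Bound [1, Thm. 2]).** Let Assumption 2 hold, and let $\mathcal G_I$ be partially nested. Let $J^d(\mathcal G_I)$ be the optimal value of

$$
\begin{aligned}
&\text{minimize}&&f(Q):=\operatorname{Tr}\big(P^{\mathsf T}Q^{\mathsf T}RQPM+2G^{\mathsf T}R_xBQPM+G^{\mathsf T}R_xGM\big)\\
&\text{subject to}&&Q\in S(\mathcal G_I),\quad Z\in\mathbf R^{m\times N_\xi},\\
&&&(F_u+F_xB)QP+F_xG+F_\xi+Z=0,\\
&&&WMZ^{\mathsf T}\succeq_{\mathcal K_2}0,\qquad e_1^{\mathsf T}MZ^{\mathsf T}\ge0.
\end{aligned}\tag{6}
$$

Then every policy $\gamma\in\Gamma(\mathcal G_I)$ that satisfies (3) and has an integrable input obeys $J(\gamma)\ge J^d(\mathcal G_I)$. That is, $J^d(\mathcal G_I)\le J^*(\mathcal G_I)$.

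The proof is in Appendix A. Applying Theorem 2 to $\overline{\mathcal G}$ and then using Theorem 1 gives the bound for nonclassical information structures.

**Corollary 1 ([1, Cor. 2]).** Under Assumptions 1–3, the optimal value of (4) satisfies $J^d(\overline{\mathcal G})\le J^*(\mathcal G_I)$, whether or not $\mathcal G_I$ is partially nested.

## Appendix A: Proof of Theorem 2

Let $\gamma$ be feasible for (4). Take $Q$ from Proposition 1, and define $Z$ by the equality constraint in (6). The residual $\varepsilon:=u-QP\xi$ is integrable, and the definition of $U=QP$ gives

$$
\mathbf E[\varepsilon\xi^{\mathsf T}]=0.\tag{7}
$$

With $X:=BQP+G$, the input, state, and slack are

$$
u=QP\xi+\varepsilon,\qquad x=X\xi+B\varepsilon,\qquad s=Z\xi-F\varepsilon.
$$

*Feasibility:* By (7), $\mathbf E[\xi s^{\mathsf T}]=MZ^{\mathsf T}$. The $k$th column of this matrix is $\mathbf E[s_k\xi]$. Since $s_k\ge0$ and $\xi\in\Xi$ almost surely, the vector $s_k\xi$ lies in the closed convex cone $\{w: Ww\in\mathcal K_2,\ w_1\ge0\}$, and so does its mean. These are the last two constraints in (6). Hence $(Q,Z)$ is feasible.

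*Cost:* Substituting for $u$ and $x$ gives

$$
x^{\mathsf T}R_xx+u^{\mathsf T}R_uu=\xi^{\mathsf T}\big(X^{\mathsf T}R_xX+P^{\mathsf T}Q^{\mathsf T}R_uQP\big)\xi+2\varepsilon^{\mathsf T}\big(B^{\mathsf T}R_xX+R_uQP\big)\xi+\varepsilon^{\mathsf T}R\varepsilon.
$$

The first term has mean $f(Q)$, as one sees by expanding $X$. The second has mean zero by (7), and the third is nonnegative. Therefore

$$
J(\gamma)=f(Q)+\mathbf E[\varepsilon^{\mathsf T}R\varepsilon]\ \ge\ f(Q)\ \ge\ J^d(\mathcal G_I).\qquad∎
$$

## Appendix B: Proof of Lemma 2

Write $\lambda=\lambda(\xi)$. By the definition of $M$, we have $\mathbf E[\lambda\xi]=d$. The first entry of this identity gives $\mathbf E[\lambda]=0$, and multiplying the identity by $d^{\mathsf T}M^{-1}$ gives $\mathbf E[\lambda^2]=1$. Consequently

$$
\mathbf E[\rho(\xi)]=\mathbf E[\xi],\qquad \mathbf E\big[\rho(\xi)\rho(\xi)^{\mathsf T}\big]=M-4dd^{\mathsf T}+4dd^{\mathsf T}=M.
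$$

For every $\theta$, then, $\theta^{\mathsf T}\rho(\xi)$ and $\theta^{\mathsf T}\xi$ are linear forms in $\xi$ with the same mean and variance.

These two numbers determine the distribution of a linear form. Indeed, $a^{\mathsf T}(\xi-\mu)$ has characteristic function $\omega\mapsto g(\omega^2a^{\mathsf T}\Sigma a)$. So $a^{\mathsf T}\xi$ is distributed as

$$
a^{\mathsf T}\mu+(a^{\mathsf T}\Sigma a)^{1/2}\zeta,
$$

where $\zeta$ is one fixed random variable, with characteristic function $g(\omega^2)$. This variable is bounded and nonconstant because $\xi$ is. The variance of $a^{\mathsf T}\xi$ thus fixes the scale $(a^{\mathsf T}\Sigma a)^{1/2}$, and its mean then fixes the shift $a^{\mathsf T}\mu$.

It follows that $\theta^{\mathsf T}\rho(\xi)$ and $\theta^{\mathsf T}\xi$ have the same distribution for every $\theta$. Hence $\rho(\xi)$ and $\xi$ have the same characteristic function. ∎

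## Appendix C: Matrix Definitions

Let $A(t),B(t),G(t),C(t),H(t)$ be assembled from the blocks in (1). Put $A_\sigma^t=A(t-1)\cdots A(\sigma)$ for $\sigma<t$, and $A_t^t=I$. The matrices $B,G,C,H$ act on trajectories as follows, with $t=0,\dots,T$ in the first line:

$$
(Bu)(t)=\sum_{\sigma<t}A_{\sigma+1}^tB(\sigma)u(\sigma),\qquad (G\xi)(t)=A_0^tx(0)\,\xi_1+\sum_{\sigma<t}A_{\sigma+1}^tG(\sigma)\xi(\sigma),
$$

$$
Cx=\big(0,\,C(0)x(0),\dots,C(T-1)x(T-1)\big),\qquad H\xi=\big(\xi_1,\,H(0)\xi(0),\dots,H(T-1)\xi(T-1)\big).
$$

## References

[1] W. Lin and E. Bitar, "A convex information relaxation for constrained decentralized control design problems," arXiv:1708.03991, 2017.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, pp. 131–147, 1968.

[3] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems—Part I," *IEEE Trans. Autom. Control*, vol. 17, pp. 15–22, 1972.

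[4] K.-C. Chu, "Team decision theory and information structures in optimal control problems—Part II," *IEEE Trans. Autom. Control*, vol. 17, pp. 22–28, 1972.

[5] D. Kuhn, W. Wiesemann, and A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," *Math. Program.*, vol. 130, pp. 177–209, 2011.

[6] M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn, "An efficient method to estimate the suboptimality of affine controllers," *IEEE Trans. Autom. Control*, vol. 56, pp. 2841–2853, 2011.

[7] W. Lin and E. Bitar, "Performance bounds for robust decentralized control," in *Proc. American Control Conference*, 2016.

[8] W. Lin and E. Bitar, "Decentralized stochastic control of distributed energy resources," arXiv:1611.00093, 2016.

[9] S. Cambanis, S. Huang, and G. Simons, "On the theory of elliptically contoured distributions," *J. Multivariate Anal.*, vol. 11, pp. 368–385, 1981.

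[10] D. R. Brillinger, "A generalized linear model with 'Gaussian' regressor variables," in *A Festschrift for Erich L. Lehmann*. Wadsworth, 1983.

[11] K.-C. Li and N. Duan, "Regression analysis under link violation," *Ann. Statist.*, vol. 17, pp. 1009–1052, 1989.

[12] M. L. Eaton, "A characterization of spherical distributions," *J. Multivariate Anal.*, vol. 20, pp. 272–276, 1986.

[13] G. Chamberlain, "A characterization of the distributions that imply mean-variance utility functions," *J. Econ. Theory*, vol. 29, pp. 185–201, 1983.

[14] A. Gattami, "Multi-objective linear quadratic team optimization," arXiv:1209.2551, 2012.
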